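\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sh}[1]{\|#1\|_{\mathrm{sh}}^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sB}{\mathsf{B}}

\begin{document}

\title{Exact noise thresholds and optimal depth for classical shadows over all noisy circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows predict many properties of an unknown state from randomized measurements, at a cost set by the randomizing circuit. For noisy brickwork circuits of random gates, Rozon, Bao and Agarwal located noise thresholds by comparing depths zero and one, and bounded the optimal depth numerically. Here we keep their model of local depolarizing noise, with damping parameter $f$, and optimize over all circuits of two-qudit unitary gates, of any depth and connectivity. We i) find the exact threshold $f_c$ below which no circuit improves on the scaling of local twirling, which for qubits is $0.8466$, against $0.9153$ for random gates; ii) determine up to a polynomial factor, for every $f$ and every qudit dimension, the sample complexity of estimating all Pauli operators on $k$ qudits, with adaptive protocols allowed; iii) conclude that this task never needs more than one entangling layer, however weak the noise; and iv) prove that one layer is also optimal for the R\'enyi shadow norms of every order, whose exact thresholds we compute.
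\end{abstract}
\maketitle

\paragraph{\textbf{Introduction.}}
Quantum processors now prepare states far too large for full tomography. The classical shadows protocol~\cite{HKP} instead applies a random unitary to each copy of a state $\rho$, measures it, and predicts observables from the record. The number of copies needed is governed by the shadow norm. With independent single-qudit unitaries (local twirling) on qudits of dimension $q$, a Pauli operator of weight $w$ has squared shadow norm $(q+1)^w$. Shallow brickwork circuits of random gates lower this cost exponentially for contiguous operators~\cite{Akhtar,Bertoni,ILRK}.

Each entangling layer also adds noise. Rozon, Bao and Agarwal~\cite{RBA} studied this tradeoff for random brickwork circuits with single-site noise of damping parameter $f$. By equating the shadow norms at depths $0$ and $1$, they obtained thresholds $f_{\rm th}$ for Pauli operators and R\'enyi entropies. From matrix product state simulations they obtained a bound $t_{\max}(f)$ on the optimal depth, which is $3$ for qubits at $f=0.99$ and diverges as $f\to1$ in mean-field theory.

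Later work gave further bounds. Hu \emph{et al.}~\cite{Hu} bounded the noisy brickwork shadow norm from above and optimized that bound over the depth. Kannan, Putterman and Cotler~\cite{KPC} gave a lower bound for noisy brickwork shadows. Cotler, Gong and Kannan~\cite{CGK} proved upper and lower bounds for noisy Pauli estimation that agree up to constants in the exponent. Without noise, chosen gates can outperform random ones, as shown for Bell and GHZ measurements~\cite{Ippoliti} and for contractive unitaries~\cite{Wu,Nie}. These results leave open how much noise entangling measurements can tolerate, and which circuit is best at a given noise level.

In this letter we answer both questions for the estimation of all Pauli operators on a region, and for the R\'enyi shadow norms of Ref.~\cite{RBA}. The answers depend on the noise only through
\begin{equation}\label{eq:G}
G=\frac{f^6\,[\,2+(q-1)f^2\,]}{q-1},
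\end{equation}
the factor by which one noisy Bell measurement improves on local twirling of two qudits. The threshold $f_c$ is the solution of $G=1$. Above it, a mixture of local twirling and one layer of Bell measurements has the optimal exponential scaling. The analysis of that mixture is a short count. Our main contribution is the matching lower bound, which holds for arbitrary gates, depth, connectivity and post-processing.

\paragraph{\textbf{Shadow norm of a general noisy circuit.}}
We consider $k$ qudits and generalized Pauli operators $P$, with weight $|P|$. A noise layer acts as $\cN(P)=f^{|P|}P$, where $0<f\le1$. A \emph{circuit} of depth $t\ge1$ is a channel
\begin{equation}\label{eq:K}
\cK=\cN\,\cU_t\,\cN\cdots\cN\,\cU_1\,\cN
\end{equation}
on these qudits, followed by a computational basis measurement with outcome $z$. Each $\cU_s$ applies arbitrary one- and two-qudit unitaries on disjoint supports. A circuit of depth $0$ is a noiseless layer of single-qudit unitaries. These are the conventions under which Ref.~\cite{RBA} computes its thresholds. Single-qudit layers commute with $\cN$ and can be absorbed into the $\cU_s$.

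An \emph{ensemble} is any probability distribution on circuits, possibly of different depths. We define $\sh{P}$ as the least value of $\max_\rho\mathbb E|\hat o|^2$ over all unbiased single-shot estimators $\hat o$ of $\Tr\rho P$. It is controlled by the information
\begin{equation}\label{eq:I}
I(P)=q^{-k}\sum_z|\langle z|\cK(P)|z\rangle|^2,
\end{equation}
which for an ensemble is averaged over the circuit. We also allow \emph{adaptive protocols}, which measure one copy at a time and choose each circuit from the earlier outcomes. To \emph{estimate} a set of operators means to output all their expectation values within $\epsilon\le1/12$, with probability at least $2/3$.

\begin{lemma}\label{lem:info}
(a) Every ensemble has $\sh P\ge1/I(P)$. Equality holds if the ensemble is invariant under applying a Pauli operator to the input.

(b) Suppose that, for every circuit, the average of $I(P)$ over a given set of non-identity Pauli operators is at most $\eta$. Then an adaptive protocol needs at least $1/(162\,\eta\epsilon^2)$ copies to estimate this set.
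\end{lemma}

This lemma adapts standard arguments~\cite{Bu,CCHL,CGY}. All proofs are given in the Appendix. Implied constants may depend on $q$, $f$ and the R\'enyi order.

\paragraph{\textbf{Information at fixed operator weight.}}
We write
\begin{equation}
x=f^2,\qquad r=q-1,\qquad h=(1+rx)^2-1,
\end{equation}
so that $G=x^2h/r^2$. Let $A_w=\sum_{|P|=w}I(P)$, and let $\bar I_w=A_w/[\binom kw(q^2-1)^w]$ be the corresponding average. Depth $0$ gives $\bar I_w=(q+1)^{-w}$. All other circuits are constrained as follows.

\begin{lemma}\label{lem:weight}
Let $0<y\le1$, $u\ge1$ and $s\in\{1,2,3\}$. Every circuit of depth $t$ satisfies
\begin{align}
A_w&\le y^{-w}(1+ry)^k&&(t\ge0),\label{eq:any}\\
A_w&\le\sqrt2\,(x/u)^w(1+hu^2)^{k/2}&&(t=1),\label{eq:one}\\
A_w&\le x^{(2-2^{1-s})w}(1+rx)^k&&(t\ge s).\label{eq:deep}
\end{align}
If $q=2$, $x^2\ge1/3$ and $t\ge2$, then also
\begin{equation}\label{eq:qubit}
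A_w\le x^{2w-k/2}\,[2(1+x^2)^3]^{k/4}.
\end{equation}
\end{lemma}

The proof uses the fact that a gate cannot mix the identity on its two qudits with traceless operators. Kempe \emph{et al.}~\cite{KRUW} exploited this property to bound fault-tolerance thresholds. Here it implies that a layer can at most halve the weight, so every added layer incurs a definite amount of damping. We combine this with an uncertainty relation for the remaining measurement. Near the qubit threshold that combination is too weak, and Eq.~\eqref{eq:qubit} closes the gap. The bounds for $t\ge3$ remain true if everything after the third gate layer and its noise is replaced by an arbitrary ideal measurement.

\paragraph{\textbf{Noise threshold $f_c$.}}
The gain $G$ increases from $0$ to $(q+1)/(q-1)$ as $f$ goes from $0$ to $1$, so $G=1$ has a unique solution $f_c$.

\begin{theorem}\label{thm:threshold}
(a) If $f\le f_c$, every ensemble satisfies
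\begin{equation}\label{eq:thr}
\bar I_w\le4\sqrt w\,(q+1)^{-w}\qquad(1\le w\le k).
\end{equation}
Hence some operator of weight $w$ has $\sh P\ge(q+1)^w/(4\sqrt w)$. Estimating all operators of weight $w$ takes $\Omega\big((q+1)^w/(\sqrt w\,\epsilon^2)\big)$ copies, even adaptively.

(b) If $f\le f_c$ and the ensemble is a local twirl followed by an independent Clifford circuit with any distribution, then $\sh P\ge(q+1)^{|P|}$ for every $P$.

(c) Both statements fail for every $f>f_c$. For even $k$, a local twirl followed by Bell measurements on neighboring pairs gives $\sh P=(q+1)^kG^{-k/2}$ for all $P$ of weight $k$.
\end{theorem}

For prime $q$, part (b) covers circuits of independent $2$-design gates on any architecture, since $I(P)$ depends only on their second moments. Table~\ref{tab:thr} compares $f_c$ with the random-gate thresholds. For qubits, the tolerable noise $1-f$ rises from $8.5\%$ to $15.3\%$, and by (a) it can rise no further. The improvement comes from choosing the gates and omitting the final layer of random single-qudit rotations.

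\begin{table}
\begin{tabular}{|c|c|c|c|}
\hline
 & Pauli operators & R\'enyi, $n=2$ & R\'enyi, $n=3$\\
\hline
$q=2$ & 0.8466 (0.9153) & 0.8675 (0.9396) & 0.9002 (0.9564)\\
$q=3$ & 0.9051 (0.9349) & 0.9111 (0.9462) & 0.9247 (0.9551)\\
$q=4$ & 0.9312 (0.9478) & 0.9336 (0.9544) & 0.9408 (0.9598)\\
\hline
\end{tabular}
\caption{Thresholds in $f$ over all circuits, from Theorems~\ref{thm:threshold} and~\ref{thm:renyi}. The values of Ref.~\cite{RBA} for random brickwork gates are in parentheses.}
\label{tab:thr}
\end{table}

\paragraph{\textbf{Optimal depth and shadow norm scaling with $k$.}}
Let $H$ be the binary entropy in nats and let $\theta=(q+1)^2/G$. On $[0,1]$ we define the concave function
\begin{equation}\label{eq:phi}
\phi(\alpha)=\min\Big\{\alpha\ln(q+1),\ \frac{H(\alpha)+\alpha\ln\theta}{2}\Big\}.
\end{equation}
Its two branches are the costs, per site, of local twirling and of Bell measurements on random pairs, for an operator of weight $\alpha k$. Let $\alpha_*$ be its maximizer and set $b=e^{\phi(\alpha_*)}$.

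For $G\le1$ we have $\alpha_*=1$. For $G>1$ the branches cross at the unique $\alpha_\times\in(0,1)$ with $H(\alpha_\times)/\alpha_\times=\ln G$, and the second branch peaks at $\alpha_B=\theta/(1+\theta)$. Then $\alpha_*=\max\{\alpha_\times,\alpha_B\}$, and
\begin{equation}\label{eq:b}
b=\begin{cases}
q+1,&G\le1,\\
(q+1)^{\alpha_\times},&G>1,\ \alpha_\times\ge\alpha_B,\\
\sqrt{1+(q+1)^2/G},&G>1,\ \alpha_\times\le\alpha_B.
\end{cases}
\end{equation}

The optimal ensemble $\cB$ starts with a Haar-random unitary on each qudit. With probability $1/2$ it then measures directly. Otherwise it picks $\lceil k/2\rceil-1$ disjoint pairs uniformly at random and measures each pair in the Bell basis. This second option is the Bell shadow protocol of Ippoliti~\cite{Ippoliti} with a random pairing. The ensemble does not depend on $f$.

\begin{theorem}\label{thm:main}
For every $q\ge2$ and $0<f\le1$, every ensemble has $\max_P\sh P=\Omega(k^{-1/2}b^k)$, while $\cB$ has $\max_P\sh P=O(k^2b^k)$. The least number $N$ of copies with which an adaptive protocol can estimate all Pauli operators on $k$ qudits satisfies
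\begin{equation}
\Omega\big(k^{-1/2}b^k/\epsilon^2\big)\le N\le O\big(k^3b^k/\epsilon^2\big).
\end{equation}
\end{theorem}

The least depth that achieves the optimal scaling is therefore $0$ for $f\le f_c$ and $1$ for all $f>f_c$. For qubits, the third case of Eq.~\eqref{eq:b} begins at $f\approx0.9157$ and reads $b^2=1+9/[f^6(2+f^2)]$. We find $b\approx2.05$ at $f=0.99$. At $f=0.9153$, where a layer of random gates no longer improves on $3^k$, we find $b\approx2.53$.

The region need not be known in advance, and the pairs can be much closer together than $k$.

\begin{corollary}\label{cor:chain}
Consider a chain of any length $L\ge k$, with gates of range $R$, where $R\to\infty$ and $R=o(k/\ln k)$. Maximize $\sh P$ over all Pauli operators supported within $k$ consecutive sites, anywhere in the chain. The least value of this maximum over ensembles is $b^{k+o(k)}$, and depth at most one achieves it. The lower bound also holds for bounded $R$.
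\end{corollary}

\paragraph{\textbf{R\'enyi entropies.}}
The $n$th R\'enyi entropy of the region is obtained from the cyclic shift of $n$ copies. Up to a bounded term, the shadow norm that Ref.~\cite{RBA} assigns to this shift is
\begin{equation}\label{eq:V}
V_n=q^{-2(n-1)k}\sum_{P_1\cdots P_n\propto\one}\ \prod_{s=1}^n\sh{P_s}.
\end{equation}
We set
\begin{equation}
\zeta_n=\frac{(q^3+q^2-q)^n+(q^2-1)(-q)^n}{q^2}
\end{equation}
and $\alpha^{(n)}=1-\zeta_{n-1}/\zeta_n$. The latter is the weight density that dominates $V_n$ under local twirling.

\begin{theorem}\label{thm:renyi}
For every $n\ge2$, $q\ge2$ and $0<f\le1$, the ensemble $\cB$ minimizes $V_n$ over all ensembles up to a factor $k^{O(1)}$. Local twirling does so if and only if
\begin{equation}\label{eq:renyithr}
\ln G\le H(\alpha^{(n)})/\alpha^{(n)}.
\end{equation}
Otherwise local twirling is worse than $\cB$ by a factor exponential in $k$.
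\end{theorem}

Equality in Eq.~\eqref{eq:renyithr} gives the R\'enyi thresholds of Table~\ref{tab:thr}. The theorem concerns the quantity $V_n$. It is not a lower bound for every method of estimating entropies.

\paragraph{\textbf{Summary and Discussion.}}
We have determined the noise threshold and the optimal exponential scaling of classical shadows over all noisy circuits of two-qudit unitaries. For the hardest Pauli operators on a region, and for $V_n$, one entangling layer suffices at every noise level.

Three limits of these results should be noted. First, depth one is not optimal for each operator separately. For operators of full weight at weak noise, GHZ measurements do better~\cite{Ippoliti}, and we have not found the optimum there. Second, the operator-by-operator bound of Theorem~\ref{thm:threshold}(b) is proved for Clifford circuits. For arbitrary gates we bound the average information at each weight. Third, with nearest-neighbor gates the threshold is still $f_c$, but we do not know whether the base $b$ can be reached.

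Any single-site noise becomes depolarizing when it is twirled with ideal single-qudit gates, so our upper bounds extend to the noise models of Ref.~\cite{RBA}. Untwirled biased noise, fresh ancillas, and measurements within the first layers lie outside our lower bounds. It would be interesting to know whether they move the threshold.

\clearpage
\onecolumngrid
\appendix
\begin{center}\textbf{\large Appendix}\end{center}

\section{Information and sample complexity}

We use the inner product $\langle A,B\rangle=q^{-k}\Tr A^\dagger B$, for which the Pauli operators are orthonormal. The trace and the positive semidefinite order on superoperators are written $\tr$ and $\preceq$.

For a measurement with nonzero effects $M_z$, let $p_z=q^{-k}\Tr M_z$ and $\tau_z=M_z/\Tr M_z$. Define a positive semidefinite superoperator $\Gamma$ by
\begin{equation}
\langle A,\Gamma A\rangle=\sum_zp_z|\Tr\tau_zA|^2 .
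\end{equation}
For the computational basis, $\Gamma$ is the projector $\Delta$ onto diagonal operators. If a unital channel $\Phi$ precedes a measurement with superoperator $\Gamma'$, the combined measurement has $\Gamma=\Phi^\dagger\Gamma'\Phi$. A circuit therefore has $\Gamma=\cK^\dagger\Delta\cK$ and $I(P)=\langle P,\Gamma P\rangle$.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
(a) Unbiasedness means $\mathbb E\sum_z\hat o\,M_z=P$, where $\mathbb E$ averages over the circuit. Taking the inner product with $P$ gives $\mathbb E\sum_zp_z\,\hat o\,\Tr(\tau_zP^\dagger)=1$. By Cauchy--Schwarz, the second moment of $\hat o$ in the maximally mixed state is at least $1/I(P)$.

For a Pauli-invariant ensemble with $I(P)>0$, take $\hat o=\Tr(\tau_zP)/I(P)$. In the state $\rho$, the outcome $z$ has probability $p_z\sum_{P'}\Tr(\rho P')\Tr(\tau_zP'^\dagger)$. By invariance we may conjugate $\tau_z$ by a uniformly random Pauli operator. This leaves only the term $P'=P$ in the mean of $\hat o$, and only $P'=\one$ in the mean of $|\hat o|^2$. These means are $\Tr\rho P$ and $1/I(P)$.

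(b) Choose the phase of $P$ so that $\Tr P^2\ge0$, and let $\rho_P=q^{-k}[\one+3\epsilon(P+P^\dagger)]$. This is a state with $\Tr\rho_PP\ge3\epsilon$. The protocol thus distinguishes $\rho_P$ from $\rho_0=q^{-k}\one$, and the two distributions of its record have total variation distance at least $1/3$. By Pinsker's inequality their relative entropy is at least $2/9$.

In one shot, the likelihood ratio of $\rho_P$ to $\rho_0$ is $1+v_z$, where $v_z=6\epsilon\operatorname{Re}\Tr\tau_zP$. We have $\sum_zp_zv_z=0$ and $|v_z|\le1/2$, so
\[
-\sum_zp_z\ln(1+v_z)\le\sum_zp_zv_z^2\le36\epsilon^2I(P).
\]
By the chain rule, the relative entropy of $N$ shots is at most the sum of these bounds, averaged over the circuits chosen when the state is $\rho_0$. The distribution of those circuits does not depend on $P$. Averaging over $P$ gives $2/9\le36N\epsilon^2\eta$.
\end{proof}

\section{Weight bounds for arbitrary gates}

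In this section we prove Lemma~\ref{lem:weight}. Let $\sW(P)=|P|\,P$, so that $\cN^2=x^{\sW}$. Let $\Pi_w$ and $\Pi_{\ge w}$ be the spectral projectors of $\sW$. Then $A_w=\tr[\Gamma\Pi_w]$.

\emph{An uncertainty relation.} Partition the qudits into blocks $e$, and let $c(P)=\prod_ec_e(P_e)\ge0$. For every state $\tau$,
\begin{equation}\label{eq:unc}
\sum_Pc(P)\,|\Tr\tau P|^2=\Tr\Big[\tau^{\otimes2}\bigotimes_e\Omega_e\Big]\le\prod_e\|\Omega_e\|_\infty,
\qquad\Omega_e=\sum_{P_e}c_e(P_e)\,P_e\otimes P_e^\dagger .
\end{equation}
Averaging over the $\tau_z$ gives the same bound on $\sum_Pc(P)\langle P,\Gamma P\rangle$ for every measurement.

On one qudit, $\sigma=\sum_{P\ne\one}P\otimes P^\dagger=q\,\mathrm{SWAP}-\one$ has eigenvalues $r$ and $-(q+1)$. For $0<y\le1$ we thus have $\|\one+y\sigma\|_\infty=1+ry$, and every measurement obeys
\begin{equation}\label{eq:pur}
\tr[\Gamma y^{\sW}]\le(1+ry)^k .
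\end{equation}
This is the known bound on the output purity of depolarizing channels~\cite{King}. It implies Eq.~\eqref{eq:any}.

\emph{Action of one layer.} We pair up the qudits of a layer $\cU$ that are not in two-qudit gates. The layer then acts on blocks that are pairs, apart from one single qudit when $k$ is odd. Let $\sB$ count the blocks on which a Pauli operator is not the identity. Each gate preserves both the identity and the traceless operators on its block. Hence $\sB$ commutes with $\cU$. It also commutes with $\sW$, and $\sB\preceq\sW\preceq2\sB$. The projector onto $\sB\ge v/2$ therefore lies between $\Pi_{\ge v}$ and $\Pi_{\ge v/2}$. For every real $v\ge0$ we obtain
\begin{equation}\label{eq:halve}
\cU\,\cN\,\Pi_{\ge v}\,\cN\,\cU^\dagger\preceq x^v\,\cU\,\Pi_{\ge v}\,\cU^\dagger\preceq x^v\,\Pi_{\ge v/2}.
\end{equation}

\emph{Depth at least $s$.} Apply Eq.~\eqref{eq:halve} to the first $s$ layers, with $v=w,w/2,\dots,w/2^{s-1}$, and bound the last projector by the identity. Let $\Gamma'$ describe everything after the next noise layer. Then $A_w\le x^{(2-2^{1-s})w}\tr[\Gamma'x^{\sW}]$, and Eq.~\eqref{eq:pur} gives Eq.~\eqref{eq:deep}.

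\emph{Depth one.} We have $\Pi_w\preceq u^{-w}u^{\sW}$ and $\cN\Delta\cN=\Delta x^{\sW}$. Hence
\[
A_w\le(x/u)^w\tr\big[\Delta x^{\sW}\,\cU_1u^{\sW}\cU_1^\dagger\big].
\]
The trace factorizes over the blocks. On a pair, $u^{\sW}\preceq u^{2\sB}$, and the latter commutes with the gate. The sum of $x^{|Z|}$ over the non-identity diagonal Pauli operators $Z$ of a pair is $h$, so the pair contributes at most $1+hu^2$. A single qudit contributes $1+rxu\le[2(1+hu^2)]^{1/2}$. This proves Eq.~\eqref{eq:one}.

\emph{Qubits at depth two.} We make the same replacements in the first layer, with $u=1/x$, and then apply the second noise layer. This gives
\[
A_w\le x^{2w}\tr\big[\Delta x^{\sW}\,\cU_2\,Q\,\cU_2^\dagger\big],\qquad Q=\bigotimes_eQ_e .
\]
On a pair of the first layer, $Q_e=x^{\sW-2\sB}$ takes the values $1,\ 1/x,\ 1$ at weights $0,1,2$. On a single qudit $Q_e$ is the identity. We expand the trace over the diagonal Pauli operators $Z$ and use Cauchy--Schwarz, together with $\langle A,QA\rangle^2\le\langle A,Q^2A\rangle$ for unit vectors $A$:
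\[
\sum_Zx^{|Z|}\langle Z,\cU_2Q\,\cU_2^\dagger Z\rangle
\le(1+x^2)^{k/2}\,\big(\tr[\cU_2^\dagger\Delta\,\cU_2\,Q^2]\big)^{1/2}.
\]
Since $\cU_2^\dagger\Delta\,\cU_2$ describes a measurement, Eq.~\eqref{eq:unc} bounds the last trace. For a pair, $\Omega_e=\one+x^{-2}(\sigma_1+\sigma_2)+\sigma_1\sigma_2$, where each $\sigma_i$ has eigenvalues $1$ and $-3$. The eigenvalues of $\Omega_e$ are $\pm(2+2x^{-2})$ and $10-6x^{-2}$. Thus
\begin{equation}\label{eq:Omega}
\|\Omega_e\|_\infty=2+2x^{-2}\qquad(1/3\le x^2\le1).
\end{equation}
A single qubit contributes $2\le(2+2x^{-2})^{1/2}$. Altogether $A_w\le x^{2w}(1+x^2)^{k/2}(2+2x^{-2})^{k/4}$, which is Eq.~\eqref{eq:qubit}.

\emph{Qubits at depth at least three.} Equation~\eqref{eq:deep} with $s=3$ reads
\[
A_w\le x^{7w/4}(1+x)^k=x^{2w-k/2}\,x^{(k-w)/4}\,[x(1+x)^4]^{k/4}.
\]
The inequalities $2x\le1+x^2$ and $(1+x)^2\le2(1+x^2)$ give $x(1+x)^4\le2(1+x^2)^3$. So Eq.~\eqref{eq:qubit} holds here too. \qed

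For $t\ge3$, the proof treated everything after $\cN\cU_3\cN\cU_2\cN\cU_1\cN$ as an arbitrary measurement. The next two sections therefore apply to such generalized circuits as well.

\section{Comparison of deeper circuits with one Bell layer}

Let
\begin{equation}
\alpha_+=\frac h{1+h},\qquad a(\alpha)=\tfrac12\big[H(\alpha)+\alpha\ln(x^2h)\big].
\end{equation}
Since $\theta=(q^2-1)^2/(x^2h)$ and $h\le q^2-1$, we have $h\le q^2-1\le\theta$. Hence
\begin{equation}\label{eq:order}
\alpha_+\le1-q^{-2}\le\alpha_B\le\alpha_* .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $G\ge1$ and $\alpha\in[\alpha_+,\alpha_*]$. For each depth $t\ge1$, one of the bounds of Lemma~\ref{lem:weight}, evaluated at $w=\alpha k$, is at most $\sqrt2\,e^{ka(\alpha)}$. For $t=1$ and $\alpha=1$, this is meant in the limit $u\to\infty$.
\end{lemma}

\begin{proof}
For $t=1$, take $u^2=\alpha/[(1-\alpha)h]$ in Eq.~\eqref{eq:one}. We have $u\ge1$ because $\alpha\ge\alpha_+$, and the bound equals $\sqrt2\,e^{ka(\alpha)}$.

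For $t\ge2$, Eq.~\eqref{eq:deep} with $s=2$ equals $e^{k(a-E_1/2)}$, and Eq.~\eqref{eq:qubit} equals $e^{k(a-E_2/2)}$, where
\begin{align}
E_1(x,\alpha)&=H(\alpha)+\alpha\ln[r(2+rx)]-2\ln(1+rx)=\alpha\ln(1/x)-D(\alpha\|\alpha_+),\label{eq:E1}\\
E_2(x,\alpha)&=H(\alpha)+\alpha\ln(2+x)+(1-\alpha)\ln x-\tfrac12\ln[2(1+x^2)^3].
\end{align}
Here $D$ is the binary relative entropy. We must show that $E_1\ge0$ on $[\alpha_+,\alpha_*]$, or that $q=2$ and $E_2\ge0$ there. Both functions are concave in $\alpha$. It is therefore enough to find one nonnegative value at or to the left of $\alpha_+$, and one at or to the right of $\alpha_*$.

\emph{Monotonicity and left endpoints.} The first form of $E_1$ decreases with $x$, and the second gives $E_1(x,\alpha_+)\ge0$. We use $E_2$ only for $q=2$ and $x_c\le x\le0.89$, where $x_c=f_c^2>0.71$. In this range $x^2>1/2$, so
\[
\partial_xE_2\le\frac1x-\frac{3x}{1+x^2}<0 .
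\]
Moreover $\alpha_+>0.65$, and $E_2(x,0.65)\ge E_2(0.89,0.65)>0.07$. The right endpoints are treated in three cases.

\emph{Case 1: $q\ge3$ and $x\le x_0:=1-1/(q^2-2)$.} At $x=x_0$,
\[
1+h=\Big(q-\frac r{q^2-2}\Big)^2\ge q^2-\frac{2qr}{q^2-2}\ge q^2-2 .
\]
Thus $h/(1+h)\ge x_0$, which says that $E_1(x_0,1)\ge0$. By monotonicity, $E_1(x,1)\ge0$ for all $x\le x_0$. We also record that, at $x=x_0$,
\begin{equation}\label{eq:x0}
x^2h\ge\Big(1-\frac2{q^2-2}\Big)(q^2-3)\ge q^2-5\ge r^2 .
\end{equation}
In particular $x_c\le x_0$.

\emph{Case 2: five intervals for $q\le4$.} In the following table, $E$ stands for $E_2$ when $q=2$ and for $E_1$ otherwise. The last two columns are direct evaluations, rounded down.
\[
\begin{array}{|c|c|c|c|c|}
\hline
q&[x_1,x_2]&\bar\alpha&\bar\alpha\ln G|_{x=x_1}-H(\bar\alpha)&E(x_2,\bar\alpha)\\
\hline
2&[x_c,\ 0.74]&1&0&0.006\\
2&[0.74,\ 0.80]&0.98&0.004&0.013\\
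2&[0.80,\ 0.89]&0.91&0.025&0.036\\
3&[6/7,\ 0.93]&0.97&0.017&0.015\\
4&[13/14,\ 0.95]&0.97&0.102&0.035\\
\hline
\end{array}
\]
Let $x\in[x_1,x_2]$. Since $G$ increases with $x$ and $H(\alpha)/\alpha$ decreases with $\alpha$, the fourth column gives $\alpha_\times\le\bar\alpha$. Since $\theta\le(q+1)^2$, we also have $\alpha_B\le\bar\alpha$ in every row. Hence $\alpha_*\le\bar\alpha$. The last column gives $E(x,\bar\alpha)\ge E(x_2,\bar\alpha)>0$.

\emph{Case 3: weak noise.} What remains is $x\ge0.89,\ 0.93,\ 0.95$ for $q=2,3,4$, and $x\ge x_0$ for $q\ge5$. In all these ranges
\[
\theta\le q^2+q-1 .
\]
Indeed $\theta$ decreases with $x$, and at the three stated values it is below $4.5$, $10.4$ and $18.1$. For $q\ge5$, Eq.~\eqref{eq:x0} gives $\theta\le q^2+3+16/(q^2-5)\le q^2+q-1$.

We claim that $\alpha_*=\alpha_B$. The condition $\alpha_\times\le\alpha_B$ is equivalent to $(1+1/\theta)\ln(1+\theta)\le2\ln(q+1)$, whose left side increases with $\theta$. At $\theta=q^2+q-1$ the condition follows from
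\[
\frac{\ln(q^2+q)}{q^2+q-1}\le\frac q{q^2+q-1}\le\frac1{q+1/2}\le\ln\Big(1+\frac1q\Big).
\]

Finally put $\delta=\ln(1/x)<0.12$. Since $h\ge(q^2-1)x^2$, the log-odds of $\alpha_B$ and $\alpha_+$ differ by
\[
\lambda=\ln\frac\theta h=2\ln\frac{q^2-1}{xh}\in[0,6\delta].
\]
The function $v\mapsto\ln(1+e^v)$ has second derivative at most $1/4$, and $D(\alpha_B\|\alpha_+)$ is its first-order Taylor remainder between these log-odds. Therefore
\[
D(\alpha_B\|\alpha_+)\le\lambda^2/8\le\tfrac92\delta^2\le\tfrac34\delta\le\alpha_B\delta .
\]
By Eq.~\eqref{eq:E1}, $E_1(x,\alpha_*)\ge0$.
\end{proof}

\section{Lower bounds on the shadow norm}

For $1\le w\le k$ and $\alpha=w/k$ we use the standard estimate~\cite{MS}
\begin{equation}\label{eq:binom}
e^{kH(\alpha)}/\sqrt{8w}\le\binom kw\le e^{kH(\alpha)} .
\end{equation}
We also note that $H(\alpha)+\alpha\ln(q^2-1)-a(\alpha)$ is the second branch of $\phi$.

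\emph{Above the threshold.} Let $f>f_c$, so that $\alpha_*<1$. Fix $\alpha\in[\alpha_+,\alpha_*]$ and let $w=\alpha k+O(1)$. At fixed $u$, each bound in Lemma~\ref{lem:weight} changes by a constant factor when $w$ changes by $O(1)$. Lemma~\ref{lem:compare}, Eq.~\eqref{eq:binom} and the value $\bar I_w=(q+1)^{-w}$ at depth $0$ then give
\begin{equation}\label{eq:converse}
\bar I_w=O(\sqrt k)\,e^{-k\phi(\alpha)},
\end{equation}
uniformly over all circuits.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
It suffices to treat a single circuit of depth $t\ge1$. For $f<f_c$, a noise layer equals a noise layer with parameter $f_c$ composed with random Pauli operators, which can be absorbed into the gates. Since $I(P)$ is convex in the channel, we may assume $f=f_c$. Then $\alpha_*=1$ and $a(\alpha)=H(\alpha)/2+\alpha\ln r$. By Eq.~\eqref{eq:binom}, it is enough to show
\[
A_w\le\sqrt2\,e^{kH(\alpha)}r^w,\qquad\alpha=w/k .
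\]
For $\alpha\ge\alpha_+$ this follows from Lemma~\ref{lem:compare}. For $\alpha\le r/q$ it follows from Eq.~\eqref{eq:any} with $y=\alpha/[r(1-\alpha)]$.

For $r/q\le\alpha\le\alpha_+$ we use Eq.~\eqref{eq:deep} with $s=1$. We need
\[
H(\alpha)+\alpha\ln r-\alpha\ln x-\ln(1+rx)\ge0 .
\]
The left side is concave in $\alpha$. At $\alpha=r/q$ it is at least $\ln q-\ln(1+rx)\ge0$. At $\alpha_+$ it equals $H(\alpha_+)/2$, because $a(\alpha_+)=\alpha_+\ln x+\ln(1+rx)$. This proves Eq.~\eqref{eq:thr}. The other claims follow from Lemma~\ref{lem:info}.
\end{proof}

The lower bounds of Theorem~\ref{thm:main} now follow from Lemma~\ref{lem:info}. For $f\le f_c$ we use Eq.~\eqref{eq:thr} with $w=k$. For $f>f_c$ we use Eq.~\eqref{eq:converse} with $w=\lfloor\alpha_*k\rfloor$.

\section{Individual operators in Clifford circuits}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Fix a Clifford circuit and a set $S$ of $w$ qudits. Let $A_S$ be the sum of $I(P)$ over the operators with support exactly $S$. After the local twirl, each such operator has information $A_S/(q^2-1)^w$, by Schur's lemma. By Lemma~\ref{lem:info} it suffices to prove $A_S\le r^w$. This is an equality at depth $0$, so let $t\ge1$.

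Let $T$ be the group of Pauli operators, modulo phases, that are supported within $S$ and are mapped to diagonal operators by the noiseless circuit. They commute and are linearly independent, so $|T|\le q^w$. Let $w_s(P)$ be the weight of $P$ after $s$ layers. For $P$ supported within $S$, we have $I(P)=x^{w_0+\dots+w_t}$ if $P\in T$, and $I(P)=0$ otherwise. This increases with $x$, so we may assume $f=f_c$, that is, $x^2h=r^2$.

We first show that
\begin{equation}\label{eq:code}
\sum_{P\in T}y^{w_t(P)}\le(1+ry)^w\qquad(0<y\le1).
\end{equation}
The image of $T$ is a subgroup of $\mathbb Z_q^k$. Once the first $i-1$ coordinates of an element are fixed, its $i$th coordinate ranges over a coset of a fixed subgroup of $\mathbb Z_q$. Call the order of that subgroup $m_i$, so that $\prod_im_i=|T|$. The sum is then at most $\prod_i[1+(m_i-1)y]$. The function $v\mapsto\ln(1-y+ye^v)$ is convex and vanishes at $0$. Hence $1+(m_i-1)y\le(1+ry)^{\log_qm_i}$, and Eq.~\eqref{eq:code} follows.

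If $t=1$, the sum $A_S$ factorizes over the gates. A gate with two inputs in $S$ contributes at most $x^2h=r^2$. A gate with exactly one input in $S$ contributes at most $r$, the largest number of commuting non-identity Pauli operators on a qudit.

If $t\ge2$ and $q\ge3$, we use $w_0=w$, $w_1\ge w/2$ and Eq.~\eqref{eq:code}. They give $A_S\le[x^3(1+h)]^{w/2}$. Case 1 above shows that $x(1+h)\le h$ at $x=x_c$, so $A_S\le r^w$.

If $t\ge2$ and $q=2$, Cauchy--Schwarz and Eq.~\eqref{eq:code} give
\[
A_S\le x^w(1+x^2)^{w/2}\Big(\sum_{P\in T,\ |P|=w}x^{2w_1(P)}\Big)^{1/2}.
\]
Take a common eigenstate of $T$ on $S$. Apply to it the two-qubit gates of the first layer that lie inside $S$, and call the result $\tau$. The image $P'$ of each $P\in T$ under these gates has $|\Tr\tau P'|=1$, so Eq.~\eqref{eq:unc} bounds the last sum.

A pair inside $S$ contributes to $x^{2w_1}$ the eigenvalue of $x^4Q_e^2$ on $P'$. By Eq.~\eqref{eq:Omega}, its norm in Eq.~\eqref{eq:unc} is $2x^2(1+x^2)$. Every other qubit of $S$ contributes at most the constant $x^2$, with norm $2x^2\le[2x^2(1+x^2)]^{1/2}$. The sum is thus at most $[2x^2(1+x^2)]^{w/2}$, and
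\[
A_S\le[2x^6(1+x^2)^3]^{w/4}\le[x^3(2+x)]^{w/2}=1 .
\]
The second inequality is $E_2(x_c,1)\ge0$, from the first row of Case 2.
\end{proof}

\section{Shadow norm of paired Bell measurements}

The Bell basis of two qudits is the common eigenbasis of the $q^2$ operators $P\otimes\bar P$. A two-qudit Clifford gate maps these, up to phases, onto the diagonal Pauli operators. All of them except the identity have weight two. For the noisy Bell measurement, the information of the weight-two operators therefore sums to $x^2h$. After a local twirl, each weight-two operator has
\[
I=x^2h/(q^2-1)^2=1/\theta .
\]
Similarly, an unpaired qudit in a circuit of depth one gives $I=x^2/(q+1)$ for each non-identity operator. For a fixed pairing, $I$ is multiplicative over the blocks. With a perfect pairing, an operator of weight $k$ has $\sh P=\theta^{k/2}$ by Lemma~\ref{lem:info}(a). This proves Theorem~\ref{thm:threshold}(c).

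Now consider the random pairing in $\cB$. Write $k=2m+s$ with $s\in\{1,2\}$, and $w=2l+j$ with $0\le l\le m$ and $0\le j\le s$. With probability at least $\binom ml/\binom kw$, a given support of size $w$ consists of $l$ of the pairs and $j$ unpaired qudits. We have
\[
\binom ml\ge\frac1{m+1}\binom{2m}{2l}^{1/2},\qquad\binom kw\le k^2\binom{2m}{2l}.
\]
The first inequality holds because $\binom ml^2$ is the largest term in Vandermonde's identity. The probability is therefore at least $k^{-2}\binom kw^{-1/2}$. With Eq.~\eqref{eq:binom}, the paired measurement gives
\begin{equation}\label{eq:paired}
I(P)\ge\Omega(k^{-2})\exp\Big\{-\frac k2\big[H(\alpha)+\alpha\ln\theta\big]\Big\},\qquad\alpha=|P|/k .
\end{equation}
The information of $\cB$ is the average of this quantity and $(q+1)^{-|P|}$. Lemma~\ref{lem:info}(a) yields
\begin{equation}\label{eq:upper}
\sh P=O(k^2)\,e^{k\phi(|P|/k)}=O(k^2b^k).
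\end{equation}
Median-of-means estimation~\cite{HKP} of the $q^{2k}$ expectation values uses $O(k\,\epsilon^{-2}\max_P\sh P)$ copies. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Local operators in a chain}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
For the upper bound, cut the chain into blocks of $R$ sites, the last possibly shorter. One fair coin decides between local twirling of the whole chain and an independent random pairing in every block. A window of $k$ sites meets at most $k/R+2$ blocks, of total length $k'\le k+2R$. We multiply Eq.~\eqref{eq:paired} over these blocks and use the concavity of $H$. Taking the better of the two outcomes of the coin gives
\[
\sh P\le[O(R^2)]^{k/R+2}\,e^{k'\phi(|P|/k')}\le b^{k+o(k)} .
\]

For the lower bound, fix a window. During the first three layers, its operators stay inside an interval of $k'\le k+6R$ sites. Gates of these layers that are not contained in the interval act on the identity, and deleting them leaves $I(P)$ unchanged. If $t\le2$, we are left with a circuit on the interval. If $t\ge3$, the later layers define a measurement on the interval, with the other sites maximally mixed. We then have a generalized circuit on $k'$ sites, to which Lemma~\ref{lem:weight} applies.

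For $f>f_c$, take $w=\lfloor\alpha_*k\rfloor$. Replacing $k$ by $k'$ in Lemma~\ref{lem:weight} costs a factor $e^{O(R)}$. The average information of the weight-$w$ operators in the window is therefore at most $b^{-k+o(k)}$, as in Eq.~\eqref{eq:converse}. For $f\le f_c$, take $w=k$ in Eq.~\eqref{eq:thr} on $k'$ sites. Restricting the average to the window costs a factor $\binom{k'}k\le(k')^{6R}=e^{o(k)}$. In both cases Lemma~\ref{lem:info}(a) finishes the proof.
\end{proof}

\section{R\'enyi shadow norm}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
At each site, a tuple in Eq.~\eqref{eq:V} defines an element of
\[
\Sigma=\Big\{(g_1,\dots,g_n)\in(\mathbb Z_q^2)^n:\ \sum_sg_s=0\Big\}.
\]
For a distribution $\mu$ on $\Sigma$, let $\mathcal H(\mu)$ be its Shannon entropy and let $\alpha_s(\mu)=\mu(g_s\ne0)$. Define
\[
\Psi(\mu)=\mathcal H(\mu)+\sum_{s=1}^n\phi(\alpha_s(\mu)).
\]
There are $k^{O(1)}$ empirical distributions $\mu$ over the $k$ sites. Each is realized by between $k^{-O(1)}e^{k\mathcal H(\mu)}$ and $e^{k\mathcal H(\mu)}$ tuples. By Eq.~\eqref{eq:upper}, the ensemble $\cB$ has
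\begin{equation}\label{eq:Vupper}
V_n\le k^{O(1)}\,q^{-2(n-1)k}\,e^{k\max\Psi}.
\end{equation}

\emph{Location of the maximum.} The function $\Psi$ is strictly concave and symmetric under permutations of the $n$ copies. Its unique maximizer $\mu_*$ thus has $\alpha_s(\mu_*)=\alpha$ for all $s$. We claim that $1-q^{-2}\le\alpha\le\alpha_*$. The uniform distribution on $\Sigma$ has $\alpha_s=1-q^{-2}\le\alpha_*$. If the claim failed, moving $\mu_*$ slightly toward the uniform distribution would strictly increase $\mathcal H$. It would also move $\alpha$ toward $\alpha_*$, which cannot decrease the concave function $\phi$. This contradicts maximality. By Eq.~\eqref{eq:order}, $\alpha\in[\alpha_+,\alpha_*]$.

\emph{Lower bound for any ensemble.} Choose an empirical distribution within $O(1/k)$ of $\mu_*$. Its weights are $w_s=\alpha k+O(1)$. Let $\mathcal S$ be the set of all tuples in Eq.~\eqref{eq:V} with these weights, so that $|\mathcal S|\ge k^{-O(1)}e^{k\mathcal H(\mu_*)}$.

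For a uniformly random tuple in $\mathcal S$, each $P_s$ is uniform among the operators of weight $w_s$. Indeed, $\mathcal S$ is invariant under permutations of the sites. Moreover, the number of ways to write a nonzero element of $\mathbb Z_q^2$ as an ordered sum of $j$ nonzero elements is $[(q^2-1)^j-(-1)^j]/q^2$, whatever the element. Lemma~\ref{lem:info}(a) and two uses of Jensen's inequality give
\[
\frac1{|\mathcal S|}\sum_{\mathcal S}\prod_s\sh{P_s}\ge\exp\Big[-\sum_s\mathbb E\ln I(P_s)\Big]\ge\prod_s\frac1{\bar I_{w_s}}\ge k^{-O(1)}e^{kn\phi(\alpha)} .
\]
The last step is Eq.~\eqref{eq:converse} for $f>f_c$ and Eq.~\eqref{eq:thr} for $f\le f_c$. This matches Eq.~\eqref{eq:Vupper} up to a factor $k^{O(1)}$.

\emph{The threshold.} For local twirling, the same counting gives $V_n$ up to $k^{O(1)}$, with $\Psi$ replaced by
\[
\Psi_0(\mu)=\mathcal H(\mu)+\ln(q+1)\sum_s\alpha_s(\mu)\ge\Psi(\mu).
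\]
The unique maximizer of $\Psi_0$ is $\mu_0(g)\propto(q+1)^{|g|}$, where $|g|$ counts the nonzero entries. Fourier expansion of the constraint $\sum_sg_s=0$ shows that the normalizing sum is $\zeta_n$, in agreement with the depth-zero formula of Ref.~\cite{RBA}. The terms with $g_n=0$ sum to $\zeta_{n-1}$, so $\alpha_s(\mu_0)=\alpha^{(n)}$.

Since $\Psi\le\Psi_0$ and $\mu_0$ is unique, $\max\Psi=\max\Psi_0$ holds exactly when $\Psi(\mu_0)=\Psi_0(\mu_0)$. This means $\phi(\alpha^{(n)})=\alpha^{(n)}\ln(q+1)$, which is Eq.~\eqref{eq:renyithr}. Otherwise $\max\Psi<\max\Psi_0$, and the gap in $V_n$ is exponential in $k$.
\end{proof}

\end{document}
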